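# Exact Rates for the Distance in Law Between Kernel and Empirical Distribution Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The laws of a kernel distribution function estimator $\hat F_n$ and of the empirical distribution function $F_n$ are compared in the sup-norm. The density $f$ is assumed uniformly continuous, the kernel $K$ nondegenerate with finite mean, and the bandwidth nonrandom with $b_n\to0$ and $nb_n/\log n\to\infty$. Put $s_n=\{2\|f\|_\infty b_n\log(1/b_n)/n\}^{1/2}$. However two samples are coupled, the kernel estimator from one is at distance at least $(\delta(K)-o_p(1))s_n$ from the empirical distribution function of the other, where $\delta(K)>0$ is given by a variational formula. This bound is attained when $E\hat F_n$ is within Hellinger distance $o(n^{-1/2})$ of $F$. If $f'$ is uniformly continuous and $K$ has finite variance, the Wasserstein distance between the two laws is asymptotic to the larger of $\delta(K)s_n$ and the bias. We also give a necessary and sufficient condition for all sequences of Lipschitz functionals of $\hat F_n$ and $F_n$ to be equivalent in distribution to order $a_n$. For normal data and suitable kernels and bandwidths, this order exceeds by a power of $n$ every order for which $a_n\|\hat F_n-F_n\|_\infty\to0$.

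## 1. Introduction

Let $F_n$ be the empirical distribution function of a sample from $F$. Its kernel-smoothed version is

$$\hat F_n(x)=\int F_n(x-b_ny)\,dK(y).$$

Boos (1986) gave conditions under which $a_n\|\hat F_n-F_n\|_\infty\to0$. He concluded that $T(\hat F_n)$ and $T(F_n)$ agree in distribution to order $a_n$ whenever $T$ is Lipschitz for the sup-norm. The case $a_n=n^{1/2}$ was pursued by Yukich (1989), Fernholz (1991), and van der Vaart (1994). The random part of $\hat F_n-F_n$ is governed by the oscillation theory of Stute (1982) and Deheuvels and Mason (1992). Giné and Nickl (2009) gave an exponential inequality for $\|\hat F_n-F_n\|_\infty$, and Mason and Swanepoel (2013) gave limit laws uniform in the bandwidth.

These rates compare two estimators computed from the *same* sample. Boos's conclusion concerns only their laws, and for it a same-sample rate, even an exact one, is only a sufficient condition. This note determines how far the conclusion itself can be improved.

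Under conditions (S), (K), and (B) below, Theorem 1 gives Lipschitz functionals that separate the two laws by nearly $\delta(K)s_n$. Theorem 2 characterizes the orders $a_n$ to which equivalence holds, and shows that only the statistically detectable part of the bias matters. Theorem 3, under a Hellinger condition on the bias, shows that the constant $\delta(K)$ is exact. Theorem 4, under further smoothness and moment conditions, gives the Wasserstein distance. There the bias and the random error combine through a maximum rather than a sum. We know of no earlier exact result for the distance between these two laws.

Bounding a coupling error from below by extreme local increments is an idea that goes back to Bártfai (1966) and Erdős and Rényi (1970). Most of our work lies in the matching coupling. It uses Strassen's (1965) theorem and Borell's (1975) inequality on pieces of the Brownian path, which are separated by flat stretches inserted at random. Yu (2023) combined Strassen's theorem with large deviations for additive costs. Exact transport distances between stationary Gaussian processes are classical for quadratic cost (Gray, Neuhoff, and Shields 1975). Alfonsi, Jourdain, and Kohatsu-Higa (2014) showed for Euler schemes that a sup-norm distance in law can be of smaller order than the pathwise error.

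## 2. Main Results

Three conditions are assumed throughout.

(S) The observations are independent with distribution function $F$, which has a uniformly continuous density $f$.

(K) $K$ is the distribution function of a nondegenerate random variable $Y$ with $E|Y|<\infty$.

(B) The bandwidths $b=b_n$ are nonrandom, $b_n\to0$, and $nb_n/\log n\to\infty$.

Write $\|\cdot\|$ for the sup-norm of a function or the total variation norm of a measure. Put

$$K_bG(x)=EG(x-bY),\qquad K^*M(u)=EM(u+Y),\qquad \bar F_n=E\hat F_n=K_bF.$$

The rate and the constant are

$$s_n=\Big\{\frac{2\|f\|\,b\log(1/b)}{n}\Big\}^{1/2},\qquad \delta=\delta(K)=\sup_M\{\|M\|_2-\|K^*M\|_2\}.$$

The supremum is over compactly supported $M$ with total variation $\mathrm{TV}(M)\le1$. By $L_2$ approximation, step functions suffice. The characteristic function of $Y$ has modulus less than 1 almost everywhere, so $\delta>0$ by Plancherel's theorem. Also $\|M(\cdot+y)-M\|_2^2\le|y|$, so $\delta\le E|Y|^{1/2}$.

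Let $\mathcal L$ be the class of functionals with $|T(G_1)-T(G_2)|\le\|G_1-G_2\|$ for which $T(F_n)$ and $T(\hat F_n)$ are measurable. By $F_n'$ we mean the empirical distribution function of a second sample of size $n$ from $F$, which may depend on the first in any way. Couplings with a common marginal will be joined through conditional distributions without comment.

Condition (B) implies

$$(\log n)/n=o(s_n),\qquad s_n=o(b).\tag{2.1}$$

We use two standard facts. First, by Komlós, Major, and Tusnády (1975), a uniform empirical distribution function $\Gamma_n$ can be coupled with a Brownian bridge $B(t)=W(t)-tW(1)$ so that

$$E\sup_t|\Gamma_n(t)-t-n^{-1/2}B(t)|\le C(\log n)/n.\tag{2.2}$$

Second, the modulus of continuity $\omega$ of $W$ or $B$ on $[0,1]$ satisfies

$$E\,\omega(d)^2\le Cd\log(e+1/d),\qquad d>0.\tag{2.3}$$

Taking $F_n=\Gamma_n\circ F$, we obtain

$$F_n=F+n^{-1/2}B\circ F+o(s_n),\qquad \hat F_n=\bar F_n+n^{-1/2}K_b(B\circ F)+o(s_n),\tag{2.4}$$

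with remainders measured in expected sup-norm. Then (2.3) gives

$$E\|\hat F_n-F_n-(\bar F_n-F)\|=O(s_n).\tag{2.5}$$

Finally, dominated convergence gives, uniformly on the line,

$$\bar F_n-F=-b(EY)f+o(b).\tag{2.6}$$

**THEOREM 1.** Suppose that (S), (K), and (B) hold. For each $\varepsilon>0$ there are $T_n\in\mathcal L$ such that

$$P\{T_n(\hat F_n)\le0\}\to1,\qquad P\{T_n(F_n)\ge(\delta-\varepsilon)s_n\}\to1.$$

Hence $P\{\|\hat F_n-F_n'\|\ge(\delta-\varepsilon)s_n\}\to1$ under every sequence of couplings.

**PROOF.** Choose a step function $M$ with $\|M\|_2-\|K^*M\|_2>\delta-\varepsilon/3$. We may write $M(u)=\mu[u,\infty)$, where $\mu$ has finite support in some interval $[0,c]$, total mass zero, and $\|\mu\|\le1$. Let $x_0$ maximize $f$. For $1\le j\le k_n=\lfloor\{b\log(1/b)\}^{-1}\rfloor$ put

$$x_j=x_0+jcb,\qquad Q_j(G)=\int G(x_j+bu)\,d\mu(u).$$

Choose signs $e_j$ with $e_jQ_j(\bar F_n-F)\le0$, and define

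$$T_n(G)=\max_j e_jQ_j(G-F)-(\|K^*M\|_2+\varepsilon/3)s_n.$$

Both $Q_j(F)$ and $Q_j(\bar F_n)$ are $O(b)$ uniformly in $j$. Thus $B$ may be replaced by $W$ when $Q_j$ is applied to (2.4). The variables

$$Q_j(W\circ F)=\int M\Big(\frac{x-x_j}{b}\Big)\,dW(F(x))$$

are independent centered normals. Their variances are $b\|f\|\,\|M\|_2^2(1+o(1))$ uniformly in $j$. Since $\log k_n\sim\log(1/b)$,

$$\max_je_jQ_j(F_n-F)=(\|M\|_2+o_p(1))s_n.$$

The variable $Q_j(K_b(W\circ F))$ is the same integral with $K^*M$ in place of $M$, so its variance is at most $b\|f\|\,\|K^*M\|_2^2$. The union bound and the choice of signs give

$$\max_je_jQ_j(\hat F_n-F)\le(\|K^*M\|_2+o_p(1))s_n.\qquad\blacksquare$$

**REMARK.** Put $g(y)=I(y\ge0)-K(y)$. If $K$ has compact support, the same argument applied to $F_n-\hat F_n$ at suitably spaced points $x_j$ gives the familiar same-sample bound $\|\hat F_n-F_n\|\ge(\|g\|_2-o_p(1))s_n$. Our constant is always smaller:

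$$\delta(K)\le\tfrac{\sqrt3}{2}\|g\|_2.\tag{2.7}$$

To see this, note that $M-K^*M=\int g(a-\cdot)\,d\mu(a)$, and that $\mu$ is an average of half-differences of point masses. Hence $\delta\le\frac12\sup_{a>0}\|g-g(\cdot-a)\|_2$. Since $g\le0$ on the negative axis and $g\ge0$ on the positive axis,

$$\int g(y)g(y-a)\,dy\ge-\|g_+\|_2\|g_-\|_2\ge-\tfrac12\|g\|_2^2,$$

and (2.7) follows.

Call $\hat F_n$ and $F_n$ *equivalent to order* $a_n$ if

$$E\varphi(a_nT_n(\hat F_n))-E\varphi(a_nT_n(F_n))\to0$$

for every sequence $T_n\in\mathcal L$ and every bounded Lipschitz function $\varphi$. Centering constants can be absorbed into $T_n$. Let $H^2(G,F)=\int(\sqrt{dG}-\sqrt{dF})^2$. Recall that samples of size $n$ from $G$ and $F$ can be coupled to coincide with probability at least $1-n^{1/2}H(G,F)$.

**THEOREM 2.** Suppose that (S), (K), and (B) hold, and let $a_n>0$. Then $\hat F_n$ and $F_n$ are equivalent to order $a_n$ if and only if

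(i) $a_ns_n\to0$, and

(ii) there are distribution functions $G_n$ with $nH^2(G_n,F)\to0$ and $a_n\|G_n-\bar F_n\|\to0$.

**PROOF.** Assume (i) and (ii), and put $d_n=\|G_n-\bar F_n\|$. By (2.6), $\|G_n-F\|=O(b+d_n)$. Thus (2.3) and (2.1) give

$$n^{-1/2}\|B\circ G_n-B\circ F\|=O_p\big(s_n(1+d_n/b)^{1/2}\big)=O_p(s_n+d_n).$$

By (2.2) and (2.5), $a_n\|\hat F_n-\Gamma_n\circ G_n\|\to0$ in probability. But $\Gamma_n\circ G_n$ is the empirical distribution function of a sample from $G_n$. It therefore equals some $F_n'$ with probability tending to 1, which proves equivalence.

Conversely, assume equivalence. Theorem 1 gives (i). For (ii), consider the convex subset

$$U=\Big\{x\mapsto\int_{-\infty}^x\psi\,dF:\ \int\psi\,dF=0,\ \int\psi^2dF\le1\Big\}$$

of $C_0(\mathbb R)$. We claim that for each $t>0$,

$$a_n\,\mathrm{dist}(\bar F_n-F,\ tn^{-1/2}U)\to0.\tag{2.8}$$

If not, the left side exceeds some $3c>0$ along a subsequence. The Hahn–Banach theorem gives measures $\mu_n$ with $\|\mu_n\|\le1$ and

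$$a_n\int(\bar F_n-F)\,d\mu_n\ge tv_n+3c,\qquad v_n=a_nn^{-1/2}\sup_{u\in U}\int u\,d\mu_n.$$

The last supremum is the standard deviation of $\int B\circ F\,d\mu_n$. Put $T_n(G)=\int(G-F)\,d\mu_n$. By (2.4), (2.5), and (i), there are standard normal variables $\xi_n$ with

$$a_nT_n(F_n)=v_n\xi_n+o_p(1),\qquad a_nT_n(\hat F_n)\ge v_n(\xi_n+t)+3c+o_p(1).$$

Let $\varphi$ be 0 below $c$, 1 above $2c$, and linear in between. Its expectation is at most $\frac12+o(1)$ for the first variable and at least $\Phi(t)-o(1)$ for the second. This contradicts equivalence and proves (2.8).

Letting $t$ tend to zero slowly in (2.8), we find $\psi_n$ with

$$\int\psi_n\,dF=0,\qquad n\int\psi_n^2\,dF\to0,\qquad a_n\Big\|\bar F_n-F-\int_{-\infty}^{\cdot}\psi_n\,dF\Big\|\to0.$$

Let $\tilde\psi_n$ be $\psi_nI(|\psi_n|\le\frac12)$ minus its mean under $F$. Then $dG_n=(1+\tilde\psi_n)\,dF$ is a probability measure, and

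$$H^2(G_n,F)\le\int\psi_n^2\,dF,\qquad \int|\tilde\psi_n-\psi_n|\,dF\le4\int\psi_n^2\,dF=o(1/n).$$

Since $a_n/n\to0$ by (i) and (2.1), condition (ii) follows. $\blacksquare$

**EXAMPLE.** Let $K$ have compact support and mean zero. Suppose that $f>0$, that $f''$ is bounded, and that

$$\int \frac{\sup_{|u|\le1}f''(x+u)^2}{f(x)}\,dx<\infty.$$

The normal, logistic, and Cauchy densities qualify. Taylor's theorem gives $H^2(\bar F_n,F)\le\int(\bar F_n'-f)^2/f=O(b^4)$ and $\|\bar F_n-F\|\asymp b^2$.

Take $b=n^{-\alpha}$. If $\alpha>\frac14$, then (ii) holds with $G_n=\bar F_n$. If $\alpha\le\frac14$, then any $G_n$ with $nH^2(G_n,F)\to0$ has $\|G_n-F\|=o(b^2)$. Equivalence to order $a_n$ therefore holds exactly when

$$a_n=\begin{cases}o(n^{2\alpha}),&0<\alpha\le\frac14,\\[2pt] o\big(n^{(1+\alpha)/2}(\log n)^{-1/2}\big),&\frac14<\alpha<1.\end{cases}$$

The exponent jumps from $\frac12$ to $\frac58$ at $\alpha=\frac14$. By (2.5), the same-sample distance has exact order $n^{-2\alpha}$ for all $\alpha<\frac13$. Thus for $\frac14<\alpha<\frac13$ every argument based on $\|\hat F_n-F_n\|$ loses a power of $n$.

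Four lemmas are needed to show that the constant in Theorem 1 is exact. Put $q(t)=\frac12e^{-t^2/2}$, and let $d_H$ denote Hausdorff distance.

**LEMMA 1.** For $i=1,2$ let $P_i$ be an equally weighted finite mixture of centered Gaussian measures on a separable Banach space. Let $U_i$ be the union of the Cameron–Martin unit balls of its components. There is a constant $m$, depending only on $P_1$ and $P_2$, with the following property. For every vector $c$ and every $t>0$, some coupling of $Z_1\sim P_1$ and $Z_2\sim P_2$ satisfies

$$P\{\|c+Z_1-Z_2\|>d+2m+1\}\le q(t),\qquad d=\sup_{0\le\tau\le t}d_H(c+\tau U_1,\tau U_2).$$

**PROOF.** Let $A^r$ be the closed $r$-neighborhood of $A$. Choose $m_0$ so that the ball $\{0\}^{m_0}$ contains $U_1\cup U_2$ and has probability at least $\frac12$ under every component. Consider a component $\nu$ with unit ball $U$. Borell's inequality gives $\nu((\tau U)^{m_0})\ge\Phi(\tau)\ge1-q(\tau)$. The Cameron–Martin inequality for symmetric sets gives $\nu(\{u\}^{m_0})\ge q(\tau)$ for $u\in\tau U$. Both are in Lifshits (2012).

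Let $k$ bound the numbers of components, and put $a=(2\log k)^{1/2}$ and $m=(1+a)m_0$. Then for all $\tau\ge0$,

$$P_i((\tau U_i)^m)\ge1-q(\tau),\qquad P_i(\{u\}^m)\ge q(\tau)\quad\text{for }u\in\tau U_i.\tag{2.9}$$

For the second inequality with $\tau>a$, use the ball of radius $m_0$ about $(1-a/\tau)u$ and the bound $q(\tau-a)/k\ge q(\tau)$. For $\tau\le a$, use the ball about 0.

Let $P$ and $Q$ be the laws of $c+Z_1$ and $Z_2$, and put $r=d+2m+1$. Suppose $P(A)>q(\tau)$ for some $\tau\le t$. By (2.9), $A$ meets $(c+\tau U_1)^m$. Hence $A^{r-1/2}$ contains $\{v\}^m$ for some $v\in\tau U_2$, and so has $Q$-probability at least $q(\tau)$. Optimizing over $\tau$ gives

$$P(A)>q(t)\ \Longrightarrow\ Q(A^{r-1/2})\ge\min\{P(A),\tfrac12\}.\tag{2.10}$$

The same holds with $P$ and $Q$ exchanged.

By Strassen's theorem, the coupling exists if $P(A)\le Q(A^r)+q(t)$ for all closed $A$. Suppose this fails, and let $D$ be the complement of $A^r$. Then $P(A)+Q(D)>1+q(t)$, so both terms exceed $q(t)$. Since $Q(A^r)<P(A)$, (2.10) forces $Q(D)\le\frac12$. The exchanged form of (2.10) now gives $P(D^{r-1/2})\ge Q(D)$. But $D^{r-1/2}$ is disjoint from $A$, so $P(A)+Q(D)\le1$, a contradiction. $\blacksquare$

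The constant $m$ grows with the length of the path, so we apply Lemma 1 only to short pieces. Smoothing makes neighboring pieces dependent unless the path is flat where they meet. The next lemma shows that a flat stretch can be inserted cheaply if its position is random.

Fix $0<\eta<1$ and set

$$R=3\eta^{-7},\qquad w=2R+2,\qquad \chi_0(x)=\min\{1,(|x|-1)_+/R\}.$$

Fix an integer $L\ge w/\eta^2$ and put $\ell=Lw$. For $1\le j\le L$ define

$$\phi_j(x)=\kappa\int_0^x\chi_0^2\big(u-(j-\tfrac12)w\big)\,du,\qquad 0\le x\le\ell,$$

where $\kappa$ is chosen so that $\phi_j(\ell)=\ell$. This $\kappa$ does not depend on $j$, and $1\le\kappa\le L/(L-1)\le1+\eta$. Outside $I_j=[(j-1)w,jw]$ we have $\phi_j'=\kappa$. Also $|\phi_j(x)-x|\le w$.

**LEMMA 2.** Let $\gamma$ and $\tilde\gamma$ be Brownian bridges on $[0,\ell]$. Let $J$ be uniform on $\{1,\dots,L\}$ and independent of $\tilde\gamma$. For each $t>0$, $\gamma$ can be coupled with $(\tilde\gamma,J)$ so that

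$$P\{\|\gamma-\tilde\gamma\circ\phi_J\|>2\eta t+C\}\le q(t),$$

where $C$ does not depend on $t$.

**PROOF.** The unit ball of $\gamma$ is $U=\{u:u(0)=u(\ell)=0,\ \int u'^2\le1\}$. That of $\tilde\gamma\circ\phi_j$ is $U\circ\phi_j$. By Lemma 1 it suffices to show that $d_H(U,\bigcup_jU\circ\phi_j)\le2\eta$.

If $v\in U\circ\phi_j$, then $\kappa^{-1/2}v\in U$ and $\|v-\kappa^{-1/2}v\|\le\ell^{1/2}/L\le\eta$.

If $u\in U$, choose $j$ with $\int_{I_j}u'^2\le1/L$. Define $v$ by $v(0)=0$, $v'=0$ on $I_j$, and $v'=u'-a$ elsewhere, where $a$ is the average of $u'$ outside $I_j$. Then $v(\ell)=0$ and $\int v'^2\le1$. Since $v$ is constant on $I_j$ and $\phi_j'=\kappa\ge1$ elsewhere, $v\in U\circ\phi_j$. Finally,

$$\|u-v\|\le2\int_{I_j}|u'|\le2(w/L)^{1/2}\le2\eta.\qquad\blacksquare$$

The next lemma treats the piece between two flat stretches. For $p\ge w$ let $\chi(x)=\min\{\chi_0(x),\chi_0(x-p)\}$ on $[0,p]$, and let $\chi=0$ elsewhere. Put $\Psi(x)=\int_{-\infty}^x\chi^2$ and $V=\Psi(p)$. Note that $V^{-1/2}\le\eta$ and $\|\chi'\|_2=(2/R)^{1/2}\le\eta^3$.

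**LEMMA 3.** Suppose $|Y|\le1$. For each real $c$ and $t>0$, Brownian bridges $\gamma_1$ and $\gamma_2$ on $[0,V]$ can be coupled so that

$$P\Big\{\sup_{[0,p]}|K_1(\gamma_1\circ\Psi)+c-\gamma_2\circ\Psi|>\max(|c|,\delta t)+8\eta t+C\Big\}\le q(t),$$

where $C$ does not depend on $c$ or $t$.

**PROOF.** Let $\mu$ be a signed measure on $[0,p]$ with $\|\mu\|\le1$, and put $\theta=|\mu[0,p]|$. Let $v_1$ and $v_2$ be the standard deviations of $\int K_1(\gamma_1\circ\Psi)\,d\mu$ and $\int\gamma_2\circ\Psi\,d\mu$. As functions of $\mu$, these are the support functions of the two Cameron–Martin balls in $C[0,p]$.

The Hausdorff distance between compact convex sets is the largest difference of their support functions on the dual unit ball. So the number $d$ in Lemma 1 is at most $\sup_\mu\{|c|\theta+t|v_1-v_2|\}$, and it suffices to prove

$$|v_1-v_2|\le\delta(1-\theta)+8\eta.\tag{2.11}$$

Let $M(u)=\mu[u,\infty)-a$, with $a$ chosen so that $\int\chi^2M=0$, and let $N=K^*M$. Then $|M|\le1$, $|N|\le1$, and $\|M-N\|_1\le1$. The two variables equal $\int N\,d(\gamma_1\circ\Psi)$ and $\int M\,d(\gamma_2\circ\Psi)$. Hence

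$$v_1^2=\|\chi N\|_2^2-V^{-1}\Big(\int\chi^2N\Big)^2,\qquad v_2=\|\chi M\|_2.$$

In particular $|v_1-\|\chi N\|_2|\le\eta$.

Suppose first that $\|\chi M\|_2\ge1/\eta$. Since $|\,\|\chi M\|_2^2-\|\chi N\|_2^2\,|\le2$, we get $|v_1-v_2|\le3\eta$.

Now suppose that $\|\chi M\|_2<1/\eta$. On each of the intervals $(1,1+\eta R)$ and $(p-1-\eta R,p-1)$ we have $\chi\le\eta$ and $\int\chi^2=\eta^{-4}$. These intervals therefore contain continuity points $x_1$ and $x_2$ of $M$, respectively, at which $|M|\le\eta$. Then $|\mu[x_1,x_2]|\le2\eta$, so $|\mu|$ has mass at least $\theta-2\eta$ outside $[x_1,x_2]$. As $\chi\le\eta$ there,

$$\int\chi\,d|\mu|\le1-\theta+3\eta.$$

Splitting the line according to whether $\chi\le\eta$ gives

$$\int|M\chi'|\le2\eta+\eta^{-1}\|\chi M\|_2\|\chi'\|_2\le3\eta.$$

Thus $\mathrm{TV}(\chi M)\le1-\theta+6\eta$, and by the definition of $\delta$,

$$0\le\|\chi M\|_2-\|K^*(\chi M)\|_2\le\delta(1-\theta+6\eta).$$

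Finally, $\|\chi N-K^*(\chi M)\|_2\le E\|\chi-\chi(\cdot+Y)\|_2\le\eta$. Since $\delta\le1$ here, (2.11) follows. $\blacksquare$

**LEMMA 4.** Suppose that (S), (K), and (B) hold. Let $h_n$ be nonrandom continuous functions with

$$\|h_n\|=O(s_n),\qquad\sup_{|x-y|\le b}|h_n(x)-h_n(y)|=o(s_n).\tag{2.12}$$

For each $n$, Brownian bridges $B_1$ and $B_2$ can be coupled so that

$$E\Big[\big\|n^{-1/2}K_b(B_1\circ F)+h_n-n^{-1/2}B_2\circ F\big\|-\max(\|h_n\|,\delta s_n)\Big]_+=o(s_n).$$

**PROOF.** *Reductions.* For $c\ge1$ put $\varepsilon_c=E|Y|^{1/2}I(|Y|>c)$. Replacing $Y$ by $YI(|Y|\le c)$ changes $\delta$ by at most $\varepsilon_c$. By (2.3), it changes $n^{-1/2}K_b(B_1\circ F)$ by at most $C\varepsilon_cs_n$ in expected norm. So we may assume that $Y$ is bounded. Rescaling $Y$ and the observations multiplies $b$ by a constant and changes $\delta s_n$ by a factor $1+o(1)$. So we may assume $|Y|\le1$ and $\|f\|=1$.

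Put

$$\Lambda(x)=F(bx)/b,\qquad h(x)=(n/b)^{1/2}h_n(bx),\qquad\lambda=\{2\log(1/b)\}^{1/2}.$$

We shall couple Wiener processes $W_1$ and $W_2$ on $[0,1/b]$, with $W_1(1/b)=W_2(1/b)$, so that $D=\|K_1(W_1\circ\Lambda)+h-W_2\circ\Lambda\|$ satisfies

$$E[D-\max(\|h\|,\delta\lambda)]_+\le44\eta\lambda+o(\lambda).\tag{2.13}$$

The lemma then follows by Brownian scaling, on letting $\eta\to0$ slowly. Indeed, the terminal values agree, so passing to bridges adds only a standard normal multiple of $n^{-1/2}(\bar F_n-F)$. This is $o(s_n)$ in expected norm.

Two observations are used in both steps below. First, by (2.3), altering a time change by at most a nonrandom $o(1)$ alters the time-changed Wiener process by $o_p(\lambda)$. Second, suppose $0<\rho_i\le1$ and $\sum\rho_i\le1/b$. Since $e^{-z/\rho}\le\rho e^{-z}$ for $z\ge1$ and $\rho\le1$, for large $n$ we have

$$\sum_iq\big((1+\eta)\lambda\rho_i^{-1/2}\big)\le b^{2\eta}\to0.\tag{2.14}$$

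Intervals on which the time change is constant carry no noise. The auxiliary variables for such intervals may be coupled arbitrarily, and they are omitted from these sums.

*Step 1: inserting flat stretches.* For $i\in\mathbb Z$ let $\rho_i=\{\Lambda((i+1)\ell)-\Lambda(i\ell)\}/\ell$. Let $\mathbf J=(J_i)$ be independent and uniform on $\{1,\dots,L\}$, and define

$$\Lambda_1(i\ell+x)=\Lambda(i\ell)+\rho_i\phi_{J_i}(x),\qquad0\le x\le\ell.$$

A Wiener process $W$ on $[0,1/b]$ can be built from independent standard normals $\xi_i$ and Brownian bridges $\gamma_i$ on $[0,\ell]$ by

$$W(\Lambda(i\ell)+\rho_ix)=W(\Lambda(i\ell))+\rho_i^{1/2}\{\xi_i\ell^{-1/2}x+\gamma_i(x)\}.$$

Build $\tilde W$ from the same $\xi_i$ and from bridges $\tilde\gamma_i$. Independently for each $i$, and independently of the $\xi_i$, couple $\gamma_i$ with $(\tilde\gamma_i,J_i)$ by Lemma 2 with $t_i=(1+\eta)\lambda\rho_i^{-1/2}$. Then $\tilde W$ is a Wiener process independent of $\mathbf J$. It agrees with $W$ at every $\Lambda(i\ell)$, and hence at $1/b$.

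By (2.14), with probability tending to 1 all the bounds of Lemma 2 hold and all $|\xi_i|\le t_i$. Moreover $\ell^{-1/2}|\phi_j(x)-x|\le\eta$. Uniform continuity of $f$ shows that $\Lambda$ is within $o(1)$ of its linear interpolant at the points $i\ell$. Therefore

$$P\{\|W\circ\Lambda-\tilde W\circ\Lambda_1\|\le7\eta\lambda\}\to1.\tag{2.15}$$

*Step 2: coupling the pieces.* Condition on $\mathbf J$. The centers of the flat stretches are $z_i=i\ell+(J_i-\frac12)w$. Their spacings $p_i=z_{i+1}-z_i$ lie in the finite set $\{w,2w,\dots,(2L-1)w\}$, so one constant $C$ in Lemma 3 serves for all of them. Let $\Psi_i$ and $V_i$ correspond to $p=p_i$. Define

$$r_i=\frac{\Lambda_1(z_{i+1})-\Lambda_1(z_i)}{V_i},\qquad \Lambda_2(z_i+x)=\Lambda_1(z_i)+r_i\Psi_i(x),\quad0\le x\le p_i.$$

On this piece, $\Lambda_1'(z_i+x)$ equals $\kappa\rho_i\Psi_i'(x)$ or $\kappa\rho_{i+1}\Psi_i'(x)$. Since $\sup_i|\rho_{i+1}-\rho_i|\to0$, we have $\|\Lambda_1-\Lambda_2\|\to0$ uniformly in $\mathbf J$. Also $r_i\le\kappa$ and $\sum r_i\le1/b$.

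For $k=1,2$ build a Wiener process $\tilde W_k$ by

$$\tilde W_k(\Lambda_2(z_i+x))=\tilde W_k(\Lambda_2(z_i))+r_i^{1/2}\{\zeta_iV_i^{-1/2}\Psi_i(x)+\gamma_{ki}(\Psi_i(x))\}.\tag{2.16}$$

The $\zeta_i$ are independent standard normals common to both processes. The pairs $(\gamma_{1i},\gamma_{2i})$ are independent of each other and of the $\zeta_i$. They are coupled by Lemma 3 with

$$c_i=h(z_i)r_i^{-1/2},\qquad t_i=(1+\eta)\lambda(\kappa/r_i)^{1/2}.$$

The $i$th coupling depends only on $(J_i,J_{i+1})$. Each $\tilde W_k$ is a Wiener process given $\mathbf J$, and so is independent of $\mathbf J$. The two agree at every $\Lambda_2(z_i)$ and at $1/b$.

The function $\Lambda_2$ is constant within distance 1 of each $z_i$. Hence (2.16) holds for $-1\le x\le p_i+1$, and $K_1$ acts on each piece separately. We have $V_i^{-1/2}\|K_1\Psi_i-\Psi_i\|\le\eta$ and $r_i^{1/2}t_i\le(1+2\eta)\lambda$. By (2.12), $h$ varies by $o(\lambda)$ on a piece. By (2.14) applied to $r_i/\kappa$, with probability tending to 1 all the bounds of Lemma 3 hold and all $|\zeta_i|\le t_i$. Replacing $\Lambda_2$ by $\Lambda_1$, we get

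$$P\{\|K_1(\tilde W_1\circ\Lambda_1)+h-\tilde W_2\circ\Lambda_1\|\le\max(\|h\|,\delta\lambda)+30\eta\lambda\}\to1.\tag{2.17}$$

*Conclusion.* Attach $W_k$ to $(\tilde W_k,\mathbf J)$ by the coupling of Step 1. Since $K_1$ is a contraction, (2.15) and (2.17) give $D\le\max(\|h\|,\delta\lambda)+44\eta\lambda$ with probability tending to 1.

Consecutive members of $W_1,\tilde W_1,\tilde W_2,W_2$ agree on sets of times whose gaps are at most $2\ell$. Thus $D$ is bounded by $\|h\|$ plus a fixed number of Wiener moduli of continuity at lag $2\ell$. By (2.3), $ED^2=O(\lambda^2)$. The Cauchy–Schwarz inequality shows that the exceptional event contributes $o(\lambda)$, which proves (2.13). $\blacksquare$

**THEOREM 3.** Suppose that (S), (K), and (B) hold and that $nH^2(\bar F_n,F)\to0$. Then the two samples can be coupled so that

$$\|\hat F_n-F_n'\|/s_n\xrightarrow{p}\delta(K).$$

**PROOF.** Suppose first that $EY=0$. Apply Lemma 4 with $h_n=0$. Attach $\hat F_n$ to $B_1$ by (2.4), and attach a uniform empirical distribution function $\Gamma_n$ to $B_2$ by (2.2). By (2.6), $\|\bar F_n-F\|=o(b)$, so $n^{-1/2}\|B_2\circ\bar F_n-B_2\circ F\|=o_p(s_n)$. Therefore

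$$\|\hat F_n-\Gamma_n\circ\bar F_n\|\le(\delta+o_p(1))s_n.$$

This also holds when $EY\ne0$, because centering $Y$ translates $\hat F_n$ and $\bar F_n$ by the same amount and leaves $\delta$ unchanged. By the Hellinger condition, $\Gamma_n\circ\bar F_n$ equals some $F_n'$ with probability tending to 1. Theorem 1 gives the reverse inequality. $\blacksquare$

Theorem 3 confines the effect of the bias to an event of small probability. The last theorem concerns expectations, where the bias cannot be removed.

**THEOREM 4.** Suppose that (S), (K), and (B) hold, that $EY^2<\infty$, and that $f$ has a uniformly continuous derivative. Then

$$\sup_{T\in\mathcal L}|ET(\hat F_n)-ET(F_n)|\ \sim\ \inf E\|\hat F_n-F_n'\|\ \sim\ \max\{\|\bar F_n-F\|,\ \delta(K)s_n\},$$

where the infimum is over all couplings.

**PROOF.** The supremum is at most the infimum. The functionals $T(G)=G(x)$ show that the supremum is at least $\|\bar F_n-F\|$. The functionals of Theorem 1, truncated to $[0,(\delta-\varepsilon)s_n]$, show that it is at least $(\delta-\varepsilon-o(1))s_n$.

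For the upper bound we may pass to a subsequence along which $\|\bar F_n-F\|/s_n$ either tends to infinity or stays bounded. In the first case take $F_n'=F_n$ and use (2.5). In the second case, (2.1) and (2.6) force $EY=0$. The derivative $f'$ is bounded, being the uniformly continuous derivative of a bounded function. Taylor's theorem gives

$$\bar F_n-F=\tfrac12b^2(EY^2)f'+o(b^2)$$

uniformly. Hence $b^2=O(s_n)$, and $h_n=\bar F_n-F$ satisfies (2.12). Lemma 4 and (2.4) complete the proof. $\blacksquare$

**REMARKS.** For compactly supported $K$, (2.7) shows that the coupling of Theorem 3 improves on the same-sample distance by an asymptotic factor of at least $2/\sqrt3$. In the Example it can improve on it by a power of $n$. We have no closed form for $\delta(K)$. Random bandwidths and the $L_1$ norm, both considered by Boos, are not treated here.

## 3. Applications

**A) Convergence to the Brownian bridge.** Boos's first application is weak convergence of the smoothed empirical process. Under the conditions of Theorem 4, the error in (2.2) is negligible, and we obtain the exact Wasserstein rate:

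$$\inf E\|n^{1/2}(\hat F_n-F)-B\circ F\|\sim\max\Big\{n^{1/2}\|\bar F_n-F\|,\ \delta(K)\big(2\|f\|\,b\log(1/b)\big)^{1/2}\Big\}.$$

The infimum is over couplings of the sample with a Brownian bridge $B$.

**B) The range of $a_n$.** By Theorem 1, $a_n\|\hat F_n-F_n\|\to0$ requires $a_ns_n\to0$. This is automatic in Boos's Theorem 1, and also when $a_n=n^{1/2}$. It must be added to Theorem 2 of the Mimeo Series version, whose hypotheses allow $a_n=n$ and $b_n=n^{-3/4}$.

The choice $a_n=n$ is used there for a statistic that tests symmetry. By (2.1) and our Theorem 2, equivalence under (S), (K), and (B) fails even at order $n/\log n$. A proof of the conclusion for that statistic must therefore use more than the Lipschitz property.

**C) A single functional.** The functionals of Theorem 1 depend on $n$, but they can be merged into one. Take $\varepsilon=\delta/2$ and let

$$A_n=\{G:\ T_n(G)\ge\delta s_n/2,\ \ (2n)^{-1}\le\|G-F\|\le n^{-1/4}\}.$$

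Then $P(F_n\in A_n)\to1$. In probability, $\|\hat F_n-F\|\to0$ and $\|\hat F_n-F\|/s_n\to\infty$. The latter holds because $n^{1/2}s_n\to0$, while $n^{1/2}(\hat F_n-\bar F_n)$ has a nondegenerate normal limit at a median of $F$.

Within any subsequence, choose $n_k$ increasing so fast that

$$n_{k+1}^{-1/4}\le s_{n_k},\qquad n_k\big(\|\hat F_{n_{k+1}}-F\|+s_{n_{k+1}}\big)\xrightarrow{p}0.$$

Then $\mathrm{dist}(\hat F_{n_k},\bigcup_{j\ne k}A_{n_j})/s_{n_k}\to\infty$ in probability. Let $T(G)=\mathrm{dist}(G,\bigcup_kA_{n_k})$. This is a Lipschitz functional with $T(F)=0$. With probability tending to 1,

$$T(F_{n_k})=0\qquad\text{and}\qquad T(\hat F_{n_k})\ge\delta s_{n_k}/2.$$

Thus, whenever $a_ns_n\not\to0$, equivalence to order $a_n$ fails for one fixed Lipschitz functional.
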